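# Monotone Regression without Directions: Near-Minimax Prediction on Every Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noisy responses that are monotone in each of $d$ ordinal features, when it is unknown which features raise the response and which lower it. We give one polynomial-time estimator whose risk is within a factor $O(\log^5 n)$ of the minimax risk of a statistician who knows the directions. This holds for every set of $n$ feature vectors and each of the $2^d$ directions, and the factor does not depend on $d$. A polynomial-time estimator that must also name a direction cannot achieve a factor $n^{1-\varepsilon}$ unless $\mathsf{RP}=\mathsf{NP}$. The proof gives a combinatorial formula, up to logarithmic factors, for the minimax risk of isotonic regression on every finite partial order and at every noise level. It also shows that isotonic least squares is near-minimax on every known order when the noise level is at most the range of the signal. The main tool is a decomposition theorem: an order with only small intervals has a large suborder with only small connected components.

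**Keywords:** isotonic regression, unknown directions, improper learning, minimax risk, partial orders

## 1 Introduction

Monotone learning normally starts from a list of which features help and which hurt. Pan (2026) removed this list in a model where each example says whether two feature vectors are comparable. In that model prediction is easy, although finding an explaining direction is NP-hard. Ordinary response labels and noise, the usual data of monotone learning, were left outside that theory. We show that for such data the list is worth at most a polylogarithmic factor, on every design.

Fix feature vectors $x_1,\dots,x_n\in\mathbb R^d$, with ties and repetitions allowed. A direction $\sigma\in\{-1,+1\}^d$ orders the records by
$$a\preceq b\iff \sigma_i(x_{b,i}-x_{a,i})\ge0\quad\text{for all } i .$$
Call this preorder $P_\sigma$. We observe $y_t=f(t)+\xi_t$, where $f:[n]\to[0,1]$ is monotone on $P_\sigma$ and the noise has level $\tau$. The benchmark $R(P_\sigma)$ is the minimax total squared error when $\sigma$ is known and computation is unlimited.

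**Main result.** There is an estimator $\hat f$ that runs in time polynomial in $n$ and $d$, is not given $\sigma$, and satisfies
$$\mathbb E\|\hat f-f\|^2\le C\log^5(2n)\,R(P_\sigma)$$
for every design, every $\sigma$, and every $f$ monotone on $P_\sigma$. Here $C$ is an absolute constant. The analysis gives four results.

(i) *The rate on every order.* For every finite preorder $P$, up to logarithmic factors,
$$R(P)\approx\Gamma(P)=\max\ \sum_{A\in\mathcal A}\min\{\tau^2,\ |A|/k^2\}.$$
The maximum is over all ways to cut $P$ monotonically into $k$ levels and to choose mutually incomparable blocks $A$ inside each level (Theorems 3.2 and 5.3).

(ii) *Prediction without a direction.* An estimator that uses only the boxes spanned by pairs of records attains this rate (Theorem 5.3). It also handles unknown ideal points, partially ordered coordinates and noisy binary labels.

(iii) *Least squares on every known order.* For $\tau\le1$, isotonic least squares is within $O(\log^5 n)$ of minimax on every finite preorder (Theorem 6.1).

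(iv) *Proper–improper separation.* With bounded responses, no polynomial-time estimator that returns a direction and a fit monotone for it comes within $n^{1-\varepsilon}$ of the benchmark, unless $\mathsf{RP}=\mathsf{NP}$ (Proposition 6.2).

**Scope and motivation.** Independent continuous features in high dimension produce an antichain, on which monotonicity says nothing. Correlated or heavily tied features can produce rich orders in any dimension, and these need not resemble a grid. This is why we compare with the benchmark design by design. Trying every direction takes $2^d$ isotonic fits, and the standard model-selection bound adds a term of order $\tau^2d$ to the risk. Our estimator pays neither cost. Throughout, the regression function is assumed monotone for some direction. We do not treat agnostic learning.

### 1.1 Related work and contribution boundaries

Isotonic regression on a known order is classical (Barlow et al., 1972). Its risk is understood on chains (Zhang, 2002), two-dimensional grids (Chatterjee et al., 2018), and higher-dimensional lattices and regular random designs (Han et al., 2019; Deng and Zhang, 2020). Deng and Zhang also bound the risk of block estimators on general directed graphs. Those estimators average over order intervals and require the order.

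For a general order, the standard lower bound uses an antichain and the standard upper bound uses a chain decomposition. They can differ polynomially (Example 3.3). Neykov (2023) expresses the minimax risk of any bounded convex set through its local packing entropy. That formula applies here, but it does not evaluate the entropy or supply a polynomial-time estimator. To our knowledge, (i)–(iii) are new for general orders. Pananjady and Samworth (2022) study a different problem, in which the axes of a complete grid are permuted.

Several ingredients are borrowed. The lower bound uses the method of Assouad (1983). The decomposition uses ball growing (Awerbuch, 1985), and counts of ancestors and descendants have served as potentials in reachability algorithms (Fineman, 2018). The estimator is an instance of defensive forecasting (Vovk et al., 2005), related to specialist experts (Freund et al., 1997) and multicalibration (Hébert-Johnson et al., 2018). Result (iv) combines the known hardness of fitting unate functions (Boros et al., 1998) with the argument of Pitt and Valiant (1988). The aim of predicting without selecting a direction comes from Pan (2026). The central new step is Theorem 4.1, which shows that wherever intervals fail to help, no method can do much better.

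## 2 Preliminaries

### 2.1 Orders, intervals and boxes

Throughout, $n\ge2$, $L=\lceil\log_2(2n)\rceil$, and $\|g\|^2=\sum_{t=1}^n g(t)^2$. The letter $C$ denotes absolute constants.

Let $P=([n],\preceq)$ be a preorder. For $a\preceq b$, the *interval* $[a,b]$ is $\{t:a\preceq t\preceq b\}$. A set is *convex* if it contains every interval between two of its members. Two sets are *separated* if no member of one is comparable to a member of the other. A function $g$ is *monotone* if $a\preceq b$ implies $g(a)\le g(b)$. The *width* of $P$ is the size of its largest antichain.

**Definition 2.1 (Interval dictionary)** *An interval dictionary for $P$ is a family $\mathcal B$ of at most $n^2$ subsets of $[n]$ that contains every interval of $P$.*

A dictionary need not indicate which of its members are intervals. Given a design, put
$$\operatorname{Box}(a,b)=\{t:\ x_{t,i}\text{ lies weakly between }x_{a,i}\text{ and }x_{b,i}\text{ for all }i\}.$$

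**Proposition 2.2 (One dictionary for all directions)** *The boxes form an interval dictionary for every $P_\sigma$.*

**Proof** Let $a\preceq b$. Then $\sigma_ix_{a,i}\le\sigma_ix_{b,i}$ for each $i$. Hence $\sigma_ix_{a,i}\le\sigma_ix_{t,i}\le\sigma_ix_{b,i}$ holds exactly when $x_{t,i}$ lies between $x_{a,i}$ and $x_{b,i}$. Thus $[a,b]=\operatorname{Box}(a,b)$. ∎

**Remark 2.3 (Other hidden orders)** For an ideal point $\zeta\in[-\infty,\infty]^d$, put $a\preceq b$ when each $x_{b,i}$ lies between $x_{a,i}$ and $\zeta_i$. Monotone functions are then single-peaked in each coordinate, and intervals are again boxes. Similarly, suppose each coordinate is a known partial order that may have been reversed. Proposition 2.2 holds with "between" read in that partial order. Theorem 5.3 therefore covers both models.

### 2.2 Responses and the benchmark

We use two models, both with independent responses.

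- In the *Gaussian model*, $y_t=f(t)+\xi_t$ with $\xi_t\sim N(0,\tau^2)$ and $\tau>0$ known.
- In the *bounded model*, $y_t\in[0,1]$ has mean $f(t)$ and otherwise arbitrary distribution. Here we set $\tau=1$.

In either model,
$$R(P)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2 .$$
The supremum is over monotone $f:[n]\to[0,1]$ and all admissible response distributions. The estimators in the infimum may use $P$.

## 3 Layered packings and the lower bound

**Definition 3.1 (Layered packing)** *A layered packing consists of an integer $k\ge1$, a monotone map $\ell:[n]\to[k]$, and a family $\mathcal A$ of nonempty sets called blocks. Each block lies in one level $\ell^{-1}(j)$, and distinct blocks in the same level are separated. Its value is*
$$\sum_{A\in\mathcal A}\min\{\tau^2,|A|/k^2\}.$$
*Let $\Gamma(P)$ be the largest value of a layered packing.*

**Theorem 3.2 (Lower bound)** *In the Gaussian model $R(P)\ge\Gamma(P)/8$. In the bounded model $R(P)\ge\Gamma(P)/100$.*

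**Proof** Fix a packing. Replace each block $A$ by
$$\bar A=\{t:a\preceq t\preceq a'\text{ for some }a,a'\in A\}.$$
Since $\ell$ is monotone, $\bar A$ stays in the level of $A$. By transitivity, the enlarged blocks in one level remain separated. Put
$$\eta_A=\min\{1/k,\ \tau/\sqrt{|\bar A|}\},\qquad \Delta_A^2=|\bar A|\eta_A^2 .$$
Then $\min\{\tau^2,|A|/k^2\}\le\Delta_A^2\le\tau^2$.

For $\omega\in\{0,1\}^{\mathcal A}$, define $f_\omega$ on level $j$ as follows.

- On $\bar A$ it equals $(j-1)/k+\omega_A\eta_A$.
- On any other record lying above a member of a block of this level, it equals $j/k$.
- On the remaining records it equals $(j-1)/k$.

A record of the second kind cannot lie below a member of an enlarged block of its level, since separation would then place it in that block. So within the level, records of the second kind form an up-set and records of the third kind form a down-set. Hence $f_\omega$ is monotone.

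Draw $\omega$ uniformly, and condition on all its bits except $\omega_A$. The two remaining functions differ only on $\bar A$, at squared distance $\Delta_A^2$. For any estimate, the average of its two squared errors on $\bar A$ is at least $\Delta_A^2/4$. The expected error on $\bar A$ is therefore at least $(1-\mathrm{TV})\Delta_A^2/4$, where $\mathrm{TV}$ is the total variation distance between the two response laws. In the Gaussian model their relative entropy is $\Delta_A^2/(2\tau^2)\le1/2$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. Sum over the disjoint sets $\bar A$.

In the bounded model use Bernoulli responses with means $1/4+f_\omega/2$. The squared distance becomes $\Delta_A^2/4$, and the relative entropy is at most $\frac43\Delta_A^2\le\frac43$. The error on $\bar A$ is at least $(1-\sqrt{2/3})\Delta_A^2/16\ge\Delta_A^2/100$. ∎

**Example 3.3 (Width and height do not determine the rate)** Let $\tau=1$ and let $P$ have width $w$. An antichain gives a packing with $k=1$, and no level holds more than $w$ blocks. Thus
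$$w\le\Gamma(P)\le\max_k\min\{wk,\ n/k^2\}\le(w^2n)^{1/3}.$$
These are the usual antichain and chain bounds. Now take $n=w^2$.

For $w$ separated chains of length $w$, cut each chain into $k=\lfloor w^{1/3}\rfloor$ runs of at least $k^2$ records. This gives $\Gamma\asymp n^{2/3}$.

For $w$ antichains of size $w$, each entirely below the next, a level with two or more blocks has all of them in one antichain. Such levels contribute at most $w/k$ in total, and the other levels at most $\min\{k,n/k^2\}$. This gives $\Gamma\asymp n^{1/2}$, for an order of the same width and height.

Very small noise is trivial. Suppose $\tau\le1/n$ and $P$ has $m$ equivalence classes. Giving each class its own level shows $\Gamma\ge m\tau^2$. Averaging within classes has risk $m\tau^2$, and isotonic least squares has no larger risk. In $P_\sigma$ the classes are the groups of identical feature vectors, so averaging needs no direction.

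**From now on we assume $\tau\ge1/n$.** The packing with one level and the single block $[n]$ then gives
$$\Gamma(P)\ge\min\{\tau^2,n\}\ge n^{-2}.\tag{1}$$

## 4 Orders with small intervals

### 4.1 The decomposition theorem

An order whose intervals have at most $s$ elements has height at most $s$, so it has an antichain containing a $1/s$ fraction of its elements. If small components are allowed in place of isolated points, the loss drops from $s$ to a squared logarithm.

**Theorem 4.1 (Small intervals give small components)** *Let $Q$ be a preorder on $m\le n$ elements in which every interval has at most $s$ elements. Then $Q$ contains pairwise separated sets, each of size at most $2s$, whose total size is at least $m/(8L^2)$.*

**Proof** For $x\in Q$ write ${\downarrow}x=\{a\in Q:a\preceq x\}$ and ${\uparrow}x=\{b\in Q:x\preceq b\}$. Let $\pi_x$ be the uniform distribution on ${\downarrow}x\times{\uparrow}x$, and put
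$$\varphi(x)=\ln|{\downarrow}x|-\ln|{\uparrow}x| .$$
If $x\preceq y$, then ${\downarrow}x\subseteq{\downarrow}y$ and ${\uparrow}y\subseteq{\uparrow}x$. Using $1-u\le\ln(1/u)$, we get
$$\mathrm{TV}(\pi_x,\pi_y)\le\Big(1-\frac{|{\downarrow}x|}{|{\downarrow}y|}\Big)+\Big(1-\frac{|{\uparrow}y|}{|{\uparrow}x|}\Big)\le\varphi(y)-\varphi(x).\tag{2}$$

The values of $\varphi$ lie in a range of length $2\ln m\le2(L-1)$. Cover this range by at most $4L^2$ windows of length $1/(2L)$. Some window contains the values of a set $V$ with $|V|\ge m/(4L^2)$. Join two members of $V$ when they are comparable. By (2), adjacent vertices have distributions at distance at most $1/(2L)$.

Now grow balls in this graph. Choose a remaining vertex $v$, and let $B_r$ be its ball of radius $r$ in the remaining graph. Take the least $r\ge0$ with $|B_{r+1}|\le2|B_r|$. Then $|B_r|\ge2^r$, so $r\le L$. Keep $B_r$, delete $B_{r+1}$, and repeat until no vertex remains. The kept sets are pairwise separated and contain at least half of $V$.

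It remains to bound a kept set $B_r$ with centre $v$. For $x\in B_r$, the triangle inequality gives $\mathrm{TV}(\pi_v,\pi_x)\le1/2$. The event $a\preceq x\preceq b$ has probability one when $(a,b)\sim\pi_x$. It therefore has probability at least $1/2$ when $(a,b)\sim\pi_v$. Hence
$$|B_r|/2\le\mathbb E_{(a,b)\sim\pi_v}\big|[a,b]\big|\le s.\qquad∎$$

Call a set $Q\subseteq[n]$ *$(k,s)$-thin* if it has a monotone map to $[k]$ such that each level, as a preorder in its own right, has intervals of at most $s$ elements. Put
$$\Lambda=16L^2\,\Gamma(P).$$

**Corollary 4.2 (Thin sets are small)** *Let $Q$ be $(k,s)$-thin.*

*(a) $|Q|\le\Lambda\max\{k^2,\ s/\tau^2\}$.*

*(b) If $\tau\le1\le s$, then $|Q|\le\Lambda\max\{2k\sqrt s/\tau,\ s/\tau^2\}$.*

**Proof** (a) Extend the level map to $[n]$ by sending $t$ to the largest level of a member of $Q$ below or equal to it, and to $1$ if there is none. Apply Theorem 4.1 in each level of $Q$. This gives a layered packing whose blocks have total size at least $|Q|/(8L^2)$. Each block has $|A|\le2s$, so
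$$\min\{\tau^2,|A|/k^2\}\ge\frac{|A|}{2\max\{k^2,s/\tau^2\}}.$$
Sum over the blocks.

(b) If $k\le\sqrt s/\tau$, use (a). Otherwise let $k'=\lceil\sqrt s/\tau\rceil$, so that $k'\le k$ and $k'\le2\sqrt s/\tau$. The $k'$ most populous levels form a $(k',s)$-thin set of size at least $k'|Q|/k$. By (a), this is at most $\Lambda k'^2$. ∎

### 4.2 Covers by intervals

**Definition 4.3 (Cover cost)** *Let $f:[n]\to[0,1]$ be monotone and let $\mathcal I$ be a family of intervals. Let $\delta_{\mathcal I}(t)$ be the least value of $f(b)-f(a)$ over members $[a,b]\in\mathcal I$ containing $t$, or $1$ if there is none. Define*
$$\Phi(f)=\min_{\mathcal I}\Big(\tau^2|\mathcal I|+\sum_{t}\min\{\tau,\delta_{\mathcal I}(t)\}^2\Big).$$

Each record is charged once, however many intervals contain it. Considering empty and nonempty $\mathcal I$ separately shows that $\Phi(f)\ge\min\{\tau^2,n\}\ge n^{-2}$.

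**Theorem 4.4 (Covers are no dearer than packings)** *Every monotone $f:[n]\to[0,1]$ satisfies $\Phi(f)\le272L^3\,\Gamma(P)$.*

**Proof** Let $k_0$ be the power of two in $[n^2,2n^2)$. Run stages $k=k_0,k_0/2,\dots,1$. There are at most $2L$ of them.

At stage $k$, give record $t$ the level $\max\{1,\lceil kf(t)\rceil\}$. While some interval with both ends in one level contains at least $\tau^2k^2$ uncovered records, add it to $\mathcal I$. Let $m_k$ be the number of records first covered at this stage, and let $Q_k$ be the set still uncovered after it. The stopping rule makes $Q_k$ a $(k,\tau^2k^2)$-thin set. Corollary 4.2(a) gives $|Q_k|\le\Lambda k^2$.

Stage $k$ adds at most $m_k/(\tau^2k^2)$ intervals, and the records it covers have $\delta_{\mathcal I}\le1/k$. It therefore contributes at most $2m_k/k^2$ to the cost. For $k<k_0$ we have $m_k\le|Q_{2k}|\le4\Lambda k^2$, so the contribution is at most $8\Lambda$. For $k=k_0$ it is at most $2n^{-3}\le8\Lambda$ by (1). Records that are never covered contribute at most $|Q_1|\le\Lambda$. The total is at most $17L\Lambda$. ∎

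## 5 Prediction without a direction

The cover in Theorem 4.4 depends on $f$ and on the hidden order. The estimator never looks for it. It keeps every member of the dictionary from showing a one-sided bias, and the cover enters only in the analysis.

### 5.1 The box forecaster

Let $\mathcal B$ be a family of at most $n^2$ subsets of $[n]$. Let $G=\{0,n^{-2},2n^{-2},\dots,1\}$ and
$$\psi(u)=\min\{1,\max\{u,0\}/\tau\}.$$
For each $B\in\mathcal B$ and $c\in G$ create two *tests*. On record $t$, against a prediction $p$, their stakes are
$$\alpha_{(B,c,+),t}(p)=\tfrac14\mathbf 1[t\in B]\,\psi(c-p),\qquad \alpha_{(B,c,-),t}(p)=-\tfrac14\mathbf 1[t\in B]\,\psi(p-c).$$
Each test $g$ starts with weight $W_g=1$. For $t=1,\dots,n$, do the following.

1. Choose $p_t\in G$ minimising $|S_t(p)|$, where $S_t(p)=\sum_gW_g\,\alpha_{g,t}(p)$.
2. Read $y_t$. Put $z_t=\operatorname{sgn}(y_t-p_t)$ in the Gaussian model and $z_t=y_t-p_t$ in the bounded model.
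3. Multiply each $W_g$ by $1+\alpha_{g,t}(p_t)z_t$.

If $\tau\ge1$, output $\hat f(t)=p_t$. If $\tau<1$, output $p_t$ when $|y_t-p_t|\le4\tau\sqrt L$, and output $y_t$ otherwise.

Listing the boxes takes $O(n^3d)$ comparisons. After the active weights are summed for each threshold $c$, a round takes $O(n^4)$ arithmetic operations. For rational inputs all weights have polynomial bit length, because each is a product of at most $n$ factors of polynomial length.

**Lemma 5.1 (One-sided accuracy)** *Let the means $f(t)\in[0,1]$ be arbitrary. If $B\in\mathcal B$, $c\in G$, and $f\ge c$ on $B$, then*
$$\mathbb E\sum_{t\in B}\psi(c-p_t)^2\le48L .$$
*If $f\le c$ on $B$, the same bound holds for $\psi(p_t-c)$.*

**Proof** Let $W$ be the total weight before round $t$. The function $S_t$ is $W/(4\tau)$-Lipschitz, and $S_t(0)\ge0\ge S_t(1)$. It has a zero in $[0,1]$, so
$$|S_t(p_t)|\le W/(4\tau n^2)\le W/(4n).$$
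The new total weight is $W+S_t(p_t)z_t\le(1+\frac1{4n})W$. All weights are positive, so every final weight is at most $2e^{1/4}n^2(n^2+1)\le(2n)^4$. Its natural logarithm is thus at most $3L$.

Consider the test $(B,c,+)$ and a record $t\in B$ with $u=\psi(c-p_t)>0$. The prediction $p_t$ depends only on earlier responses. Given those responses, $z_t$ has mean at least $u/2$. Indeed, in the bounded model its mean is $f(t)-p_t\ge u$. In the Gaussian model its mean is at least $\mathbb P(|N(0,1)|\le u)\ge u/2$, since $u\le1$.

As $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, the conditional expected increase in the logarithm of this test's weight is at least $u^2/8-u^2/16=u^2/16$. Sum over $t$. The second statement is symmetric. ∎

### 5.2 Risk bounds

**Theorem 5.2 (Oracle inequality)** *Let $\mathcal B$ be an interval dictionary for $P$, and let $f:[n]\to[0,1]$ be monotone on $P$. Then*
$$\mathbb E\|\hat f-f\|^2\le\begin{cases}300L\,\Phi(f),&\tau\ge1,\\ CL^2\,\Phi(f),&\tau<1.\end{cases}$$

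**Proof** Let $\mathcal I$ attain $\Phi(f)$, and write $e_t=|p_t-f(t)|$. Assign each covered record $t$ to an interval $[a,b]\in\mathcal I$ attaining $\delta_{\mathcal I}(t)$. Round $f(a)$ down to $c^-\in G$ and $f(b)$ up to $c^+\in G$. Then $c^-\le f\le c^+$ on the whole interval, and
$$\min\{\tau,e_t\}\le\tau\psi(c^--p_t)+\tau\psi(p_t-c^+)+\min\{\tau,\delta_{\mathcal I}(t)\}+2n^{-2}.$$
At most one of the first two terms is nonzero. Uncovered records satisfy $e_t\le1=\delta_{\mathcal I}(t)$. Square, sum over $t$, and apply Lemma 5.1 twice for each interval:
$$\mathbb E\sum_t\min\{\tau,e_t\}^2\le3\Big(96L\tau^2|\mathcal I|+\sum_t\min\{\tau,\delta_{\mathcal I}(t)\}^2+4n^{-3}\Big)\le300L\,\Phi(f).\tag{3}$$
If $\tau\ge1$, then $e_t\le\tau$ and we are done.

Let $\tau<1$, so that the model is Gaussian, and put $h=2\tau\sqrt L$. The output rule gives $|\hat f(t)-f(t)|\le2h+|\xi_t|$ in all cases. If both $|\xi_t|\le h$ and $e_t\le h$, it outputs $p_t$. Consequently
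$$(\hat f(t)-f(t))^2\le9\min\{h,e_t\}^2+9\xi_t^2\,\mathbf 1[|\xi_t|>h].$$
The first term is at most $36L\min\{\tau,e_t\}^2$. By Cauchy–Schwarz and the Gaussian tail bound,
$$\mathbb E\,\xi_t^2\mathbf 1[|\xi_t|>h]\le\sqrt6\,\tau^2e^{-L}\le2\tau^2/n .$$
Sum over $t$, and use (3) and $\tau^2\le\Phi(f)$. ∎

The bound adapts to simple targets. If $f$ is constant on each of $K$ intervals covering the design, the risk is $O(K\tau^2L^2)$ in every dimension.

**Theorem 5.3 (Main theorem)** *For every finite preorder $P$, in either response model,*
$$\Gamma(P)/100\le R(P)\le CL^5\,\Gamma(P).$$
*Given any interval dictionary for $P$, the forecaster satisfies*
$$\mathbb E\|\hat f-f\|^2\le CL^5\,R(P)$$
*for every monotone $f:[n]\to[0,1]$. In particular, the forecaster run on the boxes of a design satisfies this bound for all $2^d$ orders $P_\sigma$ at once, using $O(n^3d+n^5)$ operations. For $\tau\ge1$, and hence in the bounded model, $L^5$ can be replaced by $L^4$.*

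**Proof** Theorems 5.2 and 4.4 bound the risk by $CL^5\Gamma(P)$, or by $CL^4\Gamma(P)$ when $\tau\ge1$. Taking $\mathcal B$ to be the intervals of $P$ gives the upper bound on $R(P)$. Theorem 3.2 gives the lower bound and lets us replace $\Gamma(P)$ by $R(P)$. Proposition 2.2 gives the statement about directions. ∎

### 5.3 Random examples and classification

**Corollary 5.4 (Random design)** *Let $(X,Y)$ have any distribution on $\mathbb R^d\times[0,1]$ whose regression function $f$ is monotone in direction $\sigma$. From $n-1$ independent examples and a fresh point $X$, without knowing $\sigma$, one can compute in polynomial time a prediction $p$ with*
$$\mathbb E\,(p-f(X))^2\le\frac{CL^4}{n}\,\mathbb E\,R(P_\sigma),$$
*where $P_\sigma$ is the order on $n$ independent copies of $X$.*

**Proof** Insert $X$ among the examples at a uniformly random position $t\in[n]$. Form the boxes of all $n$ points and output $p_t$, which uses only earlier responses. The expected error is $1/n$ times the expected total error on $n$ independent examples. Condition on their features and apply Theorem 5.3. ∎

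For classification, only the Bayes rule needs to be monotone. The governing parameter is then the width, as in the known-direction work of Tao (2018).

**Corollary 5.5 (Noisy monotone classifiers)** *Let $P_\sigma$ have width $w$, and let $h:[n]\to\{0,1\}$ be monotone on it. Suppose the binary labels are independent, with $\mathbb P(y_t=h(t))\ge1/2+\gamma$. Then the predictions $\mathbf 1[p_t\ge1/2]$ differ from $h(t)$ at most $384wL/\gamma^2$ times in expectation.*

**Proof** The bound is trivial if $\gamma<2/n^2$, so assume otherwise. By Dilworth's theorem, the records split into $w$ chains. Cut each chain where $h$ changes value. The ends of the pieces span at most $2w$ intervals that cover $[n]$, and $h$ is constant on each of them.

On an interval where $h=1$, apply Lemma 5.1 in the bounded model with a grid point $c\in[1/2+\gamma/2,\ 1/2+\gamma]$. Each wrong prediction contributes at least $\gamma^2/4$ to the sum. The case $h=0$ is symmetric. ∎

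Without noise this is a deterministic bound of $O(w\log n)$ mistakes, when the feature vectors are given in advance. Every labelling of an antichain extends to a monotone classifier. So a deterministic learner can be forced to make $w$ mistakes even if it knows $\sigma$.

## 6 Proper estimation

### 6.1 Known order: least squares is near-minimax

Let $\tilde f$ be the Euclidean projection of $y$ onto the real-valued monotone functions on $P$. Let $\hat f_{\rm LS}$ be $\tilde f$ clipped to $[0,1]$.

**Theorem 6.1 (Least squares on every order)** *In the Gaussian model with $\tau\le1$, for every finite preorder $P$ and every monotone $f:[n]\to[0,1]$,*
$$\mathbb E\|\hat f_{\rm LS}-f\|^2\le CL^5\,R(P).$$

**Proof** Write $\xi(A)=\sum_{t\in A}\xi_t$. Say that $A$ has *complexity $K$* if it is a union of intervals minus another union of intervals, with $K$ intervals in total. There are at most $(2n^2)^K$ such sets. By a union bound, with probability at least $1-n^{-6}$,
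$$|\xi(A)|\le4\tau\sqrt{KL|A|}\quad\text{for all }K\ge1\text{ and all }A\text{ of complexity }K.\tag{4}$$
The complementary event contributes at most $n^{-5}\le\Gamma(P)$ to the risk. Assume (4).

*Step 1: large errors require large noise.* Fix an integer $k\ge2$ and put $\ell(t)=\max\{1,\lceil k\hat f_{\rm LS}(t)\rceil\}$. Define
$$E_j=\{t:\ \ell(t)=j,\ f(t)\ge(j+1)/k\}\quad(1\le j<k),\qquad E=\bigcup_jE_j,\qquad N=|E| .$$
Each $E_j$ is convex. The set $E$ contains every record with $f-\hat f_{\rm LS}\ge2/k$, and $f-\tilde f\ge1/k$ on $E$.

For any up-set $U$ and value $v$, raising $\tilde f$ slightly on $U\cap\{\tilde f=v\}$ preserves monotonicity. Optimality of $\tilde f$ therefore gives $\sum(y_t-\tilde f(t))\le0$ over that set. Since $E$ is a disjoint union of such sets,
$$N/k\le-\xi(E).\tag{5}$$

*Step 2: decompose $E$.* Cover $E$ greedily by intervals, each contained in a single $E_j$, always choosing one with the most uncovered records. These gains do not increase. For each power of two $s\le n$, let $A_s$ consist of the records first covered by a step with gain in $[s,2s)$, and put $m_s=|A_s|$.

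When the first such step begins, every admissible interval has fewer than $2s$ uncovered records. Hence $A_s$ is $(k,2s)$-thin. Also $A_s$ has complexity
$$K_s\le\sum_{s'\ge s}m_{s'}/s' ,$$
with the sum over powers of two. By (4) and (5),
$$N/k\le4\tau\sqrt L\,\sum_s\sqrt{m_sK_s}.\tag{6}$$

*Step 3: sum the scales.* Let $s_*=3600\,\tau^2k^2L$. For $s>s_*$ we use $m_s\le N$ and $K_s\le N/s$. These terms contribute at most $14\tau\sqrt L\,N/\sqrt{s_*}\le N/(4k)$ to (6).

For $s\le s_*$, Corollary 4.2(b) gives
$$m_s\le D\sqrt s,\qquad\text{where } D=120\Lambda k\sqrt L/\tau .$$
It follows that $K_s\le4D/\sqrt s+N/s_*$, and so
$$\sqrt{m_sK_s}\le2D+s^{1/4}\sqrt{DN/s_*}.$$
There are at most $L$ such scales, their values of $s^{1/4}$ sum to at most $7s_*^{1/4}$, and $D/\sqrt{s_*}=2\Lambda/\tau^2$. Thus (6) becomes
$$\frac Nk\le\frac N{4k}+960L^2\Lambda k+40\sqrt{L\Lambda N}.$$
Since $40\sqrt{L\Lambda N}\le N/(4k)+1600L\Lambda k$, we obtain $N\le5120L^2\Lambda k^2$.

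Reversing the order and replacing $y$ by $1-y$ gives the same bound for errors of the other sign. So at most $CL^2\Lambda k^2$ records have error at least $2/k$. Let $k_0$ be as in Theorem 4.4. Each error of at least $2/k_0$ lies in $[2/k,4/k)$ for a power of two $k$ with $2\le k\le k_0$. Therefore
$$\|\hat f_{\rm LS}-f\|^2\le CL^3\Lambda+4n/k_0^2\le CL^5\,\Gamma(P).$$
Apply Theorem 3.2. ∎

The assumption $\tau\le1$ enters through Corollary 4.2(b). Theorem 5.3 does not need it.

### 6.2 Unknown direction: proper estimation is hard

Call an estimator *proper* if it returns a direction $\hat\sigma$ and a function that is monotone on $P_{\hat\sigma}$.

**Proposition 6.2 (Proper–improper separation)** *Fix $0<\varepsilon<1$ and consider the bounded model. Unless $\mathsf{RP}=\mathsf{NP}$, no randomized polynomial-time proper estimator has risk at most $n^{1-\varepsilon}R(P_\sigma)$ for every design, every $\sigma$, and every $f$ monotone on $P_\sigma$.*

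**Proof** Take a CNF formula with $m$ non-tautological clauses. Represent each clause by the vector $v\in\{-1,0,1\}^d$ of its literal signs, and read $\sigma$ as a truth assignment. Then $v$ precedes $0$ in direction $\sigma$ exactly when $\sigma$ falsifies the clause.

Use $r=\lceil(8(m+1)^2)^{1/\varepsilon}\rceil$ copies of each clause vector, with response $1$, and $r$ copies of the origin, with response $0$. Averaging copies shows that $R(P_\sigma)\le m+1$. If the formula is satisfiable, the responses are monotone for a satisfying $\sigma$. The assumed risk is then at most $r^{1-\varepsilon}(m+1)^2\le r/8$.

If $\hat\sigma$ falsifies a clause, the fitted value at that clause is at most the fitted value at the origin, so the error is at least $r/2$. By Markov's inequality, $\hat\sigma$ satisfies the formula with probability at least $3/4$. Checking $\hat\sigma$ puts satisfiability in $\mathsf{RP}$. ∎

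## 7 Conclusion and open problems

Up to logarithmic factors, layered packings determine the minimax risk of isotonic regression, and a list containing the intervals is enough to attain it. All coordinate reversals of a design share such a list. Directions can therefore be left unknown at little statistical cost and in polynomial time, even though naming a good one is intractable.

Three questions remain. We do not claim that the powers of $\log n$ are optimal, and do not know whether a constant-factor comparison with $R(P_\sigma)$ is possible in polynomial time. Corollary 5.4 compares with the risk on the sampled order, and not with a learner that knows the feature distribution. Finally, Lemma 5.1 uses bounds on $f$ that hold throughout an interval, so the proof does not extend to adversarially corrupted responses. The agnostic version of Theorem 5.3 is left open, as is Pan's agnostic question for comparability feedback.
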